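# EFFICIENT STOCHASTIC APPROXIMATION FOR LIPSCHITZ LOCATION FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

Let $\{F_x:0\le x\le1\}$ be a strictly stochastically increasing family with continuous densities and controlled tails. Let $\phi$ be a monotone, translation equivariant functional which is Lipschitz near the mixtures of the family. The root of $\phi(F_x)=\alpha$ is sought from one observation per step. We show that the process of Hanson and Russo converges almost surely if its projection slopes decrease to zero at a suitable rate. No upper bound on the slopes of the quantile curves and no convexity condition on $\phi$ is needed. More is proved for a related process when the family is smooth, with positive slope, at the root and the responses come from i.i.d. monotone curves. The average of the first $n$ levels then agrees, to within $o(n^{-1/2})$ almost surely, with the estimate computed from the entire response curves of all $n$ subjects. This requires no differentiability of $\phi$. When $\phi$ is differentiable, the average is asymptotically normal and efficient.

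*AMS subject classification.* 62L20.
*Key words and phrases.* Stochastic approximation, location functional, averaging, efficiency.

## 1. Introduction.

Suppose a subject treated at level $x\in[0,1]$ gives a response, possibly a vector, with distribution $F_x$. Let $\phi$ be a location functional, such as a quantile, a trimmed mean, an expected shortfall, or a maximum of minima of these. Put $\theta(x)=\phi(F_x)$. We want the level $x^*$ at which $\theta(x^*)=\alpha$.

Let $r_1,r_2,\dots$ be odd increasing functions from the line onto itself. Starting from any $x_1\in[0,1]$, we choose the levels as follows.

(1.1) Having observed $y_1,\dots,y_n$ at $x_1,\dots,x_n$, let $\bar x_n$ be the average level. Let $G_n$ be the empirical distribution function of the responses, pooled without regard to level.

(1.2) Let $x_{n+1}$ be the solution $x$ of
$$\phi(G_n)+r_n(x-\bar x_n)=\alpha,$$
truncated to $[0,1]$.

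(1.3) Take one observation at $x_{n+1}$ and return to (1.1).

We call this the *pooled process*. Our main choice of $r_n$ gives, before truncation,
$$x_{n+1}=\bar x_n-\delta_n\sinh\{n\delta_n[\phi(G_n)-\alpha]/R\}.\tag{1.4}$$
Here $R>0$ is arbitrary and $\delta_n$ is a fixed sequence such as $n^{-1/3}$.

The idea of applying $\phi$ to all past responses at once is due to Hanson and Russo (1986). Their $\phi$-process, with slopes $R_n$, takes $x_{n+1}$ to be the solution $x$ of
$$\phi\bigl(\text{empirical distribution of }y_k+R_n(x-x_k),\ k\le n\bigr)=\alpha.\tag{1.5}$$
They treated a constant slope $R$. Their convergence theorems assume a slope bound $2R-\delta$, either on every quantile curve or on the curves of the functionals involved. In the second case they also assume i.i.d. errors or a semi-convexity condition which few functionals satisfy. They asked what could replace these assumptions, and whether any nice general conditions exist. They suggested letting the slopes become steeper, and they gave no rates.

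We let the slopes become flatter. Then $\phi(G_n)$ is held close to $\alpha$. If the levels are near their upper limit, and this limit exceeds $x^*$, a positive fraction of the past levels must have been lower. New responses are therefore stochastically larger than the pool. They raise $\phi(G_n)$, and this forces the level down. Translation equivariance makes the rise quantitative, with no derivative or convexity of $\phi$.

When $\phi$ is the mean and $r_n(u)=Ru$, the pooled process is, apart from truncation, that of Robbins and Monro (1951). For the mean and $r_n(u)=R_nu$ it is the process of Bather (1989); see Schwabe and Walk (1996). Efficient root finding for the mean is achieved by estimating the slope (Lai and Robbins (1979)), by averaging (Ruppert (1988), Polyak and Juditsky (1992)), or by the method of Yu, Banerjee and Ritov (2025).

These methods extend to functionals for which $\phi(F)=\alpha$ can be written as $\int h\,dF=0$. Such a functional has a convex level set, which excludes expected shortfall and many others (Gneiting (2011)). Particular functionals can be handled by auxiliary recursions, as in Bardou, Frikha and Pagès (2009). Growing batches give consistency for general functionals, but the averaging theory requires a linear expansion at the root. Davis, Drusvyatskiy and Jiang (2023) treat nonsmooth problems which are smooth along a manifold. At a general kink, stochastic approximation can have a bias of the order of the square root of the step size (Zhang, Huo, Chen and Xie (2024)). We know of no earlier efficiency theorem for a recursive procedure and a general location functional.

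In Section 2 we prove that both processes converge. We assume a strictly increasing family with continuous densities and a tail bound, and a local Lipschitz condition on $\phi$. Section 3 contains the main result, Theorem 3.2. Under a smoothness condition on the family at $x^*$, the average level of (1.4) is asymptotically equivalent to an estimate which uses every subject's response at every level. The procedure estimates no slope, density or influence function. In Section 4 we show that the same process keeps $\phi(G_n)$ near $\alpha$ for bounded nonrandom responses, if $\phi$ is globally Lipschitz and the two end levels behave stably. Section 5 contains some remarks.

## 2. Almost sure convergence.

Responses lie in $\mathbb R^d$. A *distribution function* will mean the $d$-tuple of marginal distribution functions. Inequalities, maxima, shifts and statements about the argument $t$ apply to each coordinate separately. Given the past, $y_k$ has distribution function $F_{x_k}$.

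Fix $q\ge0$ and put
$$w(t)=(1+|t|)^q,\qquad \|g\|=\max_i\sup_t w(t)|g^{(i)}(t)|.$$
The domain of $\phi$ is the set of distribution functions $G$ with $\|G-I_{[0,\infty)}\|<\infty$. Let $\mathcal C$ be the space of continuous $g$ with $w(t)g(t)\to0$ as $|t|\to\infty$. If $G$ and $H$ have densities $g$ and $h$, put $D(G,H)=\|G-H\|+\|g-h\|$. For a probability $\pi$ on $[0,1]$, let $F_\pi=\int F_x\,\pi(dx)$, with density $f_\pi$.

Throughout Sections 2 and 3 we assume:

(2.1) $G\le H$ implies $\phi(G)\ge\phi(H)$, and $\phi(G(\cdot-c))=\phi(G)+c$ for real $c$;

(2.2) $F_x$ has a density $f_x(t)$, jointly continuous in $(x,t)$, and $(1+|t|)^pf_x(t)$ is bounded for every $p$ (if $q=0$, one $p>1$ suffices);

(2.3) if $x<x'$ then $F_x(t)\ge F_{x'}(t)$, with equality only when the common value is $0$ or $1$;

(2.4) there are $L\ge1$ and $\eta>0$ such that $|\phi(G)-\phi(H)|\le L\|G-H\|$ whenever $\|G-H\|\le\eta$ and $D(H,F_\pi)\le\eta$ for some $\pi$; and

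(2.5) $\theta(0)<\alpha<\theta(1)$.

By (2.2), $x\mapsto f_x$ and $x\mapsto F_x-F_0$ are continuous maps into $\mathcal C$. Hence $D(F_{\pi'},F_\pi)\to0$ as $\pi'\to\pi$ weakly, and $D(F_\pi(\cdot-u),F_\pi)\to0$ as $u\to0$, uniformly in $\pi$. Also $\|g(\cdot-u)\|\le2^q\|g\|$ for $|u|\le1$. We put $L_1=2^qL$.

For $0<s\le1$ let $S_sg=s^{-1}\int_0^sg(\cdot-u)\,du$. This smoothing is used only in proofs. By (2.1),
$$\phi(G)\le\phi(S_sG)\le\phi(G)+s.\tag{2.6}$$

Call $\Delta\in\mathcal C$ *admissible for* $\pi$ if $\Delta\ge0$, and $\Delta(t)>0$ whenever $f_\pi(t)>0$. If $\pi$ is concentrated on $[0,M]$ and is not the point mass at $M$, then $F_\pi-F_M$ is admissible for $\pi$. Indeed, at a zero of this function (2.3) gives $F_\pi(t)\in\{0,1\}$, so $f_\pi(t)=0$.

**LEMMA 2.1.** *Let $\Delta$ be admissible for $\pi$. There is a $\lambda>0$ such that, if $0<s\le\lambda$, $D(S_sH,F_\pi)\le\lambda$ and $\sigma,\zeta\in[0,\lambda]$, then*
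$$G\le H-\sigma\Delta+\zeta/w\quad\text{implies}\quad\phi(G)\ge\phi(H)+\lambda\sigma-L_1\zeta-s,$$
$$G\ge H+\sigma\Delta-\zeta/w\quad\text{implies}\quad\phi(G)\le\phi(H)-\lambda\sigma+L_1\zeta+s.$$

When $H=F_\pi$ we may let $s\to0$. Taking $\pi$ to be a point mass shows that $\theta$ is strictly increasing. It is continuous by (2.4), so there is a unique root $x^*\in(0,1)$.

We require each $r_n$ to be differentiable, and concave on $[0,\infty)$. We also require, for some $b>0$ and all large $n$,
$$r_{n+1}(u)\le r_n(u)\le\frac{n+1}{n}\,r_{n+1}(u)\ \ (u>0),\qquad r_n'(1)\ge n^{b-1},\qquad r_n(1)\to0.\tag{2.7}$$
The lines $r_n(u)=Rn^{-a}u$ with $0<a<1$ qualify.

**THEOREM 2.1.** *Under (2.1)–(2.5) and (2.7), the pooled process converges to $x^*$ a.s.*

**THEOREM 2.2.** *Assume (2.1)–(2.5). Suppose $R_n\downarrow0$, $nR_n$ is nondecreasing, and $nR_n\ge n^b$ for some $b>0$ and all large $n$. Then the $\phi$-process (1.5), truncated to $[0,1]$, converges to $x^*$ a.s.*

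*Example 2.1.* With $q=2$, condition (2.4) holds if $|\phi(G)-\phi(H)|\le C\int|G-H|$. This covers the mean, expectiles, and all averages of the quantile function against a bounded probability density, including trimmed means and expected shortfall.

Quantiles satisfy (2.4), for any $q$, if all the $f_x$ are positive on one open interval and vanish outside it. The quantiles of a given order of all mixtures then lie in a compact set near which the densities are bounded below.

If $\phi_1,\dots,\phi_J$ satisfy (2.1) and (2.4), so does $f(\phi_1,\dots,\phi_J)$ for any nondecreasing $f$ with $f(a_1+c,\dots,a_J+c)=f(a_1,\dots,a_J)+c$. Thus the multiple-constraint functionals of Hanson and Russo (1986, Section 4) are included, without their semi-convexity condition.

Conditions (2.2) and (2.3) hold for normal responses with fixed variance and any continuous, strictly increasing mean. They also hold for the exponentials of such responses. There the quantile curves can have unbounded slopes even when the mean is linear.

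*Proof of Lemma 2.1.* The set where $wf_\pi\ge1/(8L)$ is compact, so
$$f_\pi\le K\Delta+1/(8Lw)$$
for some $K\ge1$. Let $H_1=S_sH$, with density $h_1$. Choose $\lambda\le\min\{1/(2K),\eta/(1+2^q)\}$ so small that the hypotheses imply
$$D(H_1(\cdot-v),F_\pi)\le\min\{\eta,1/(8L)\}\ \ (|v|\le\lambda),\qquad\|S_s\Delta-\Delta\|\le1/(4LK).$$
Put $u=\sigma/K$ and $H_2=H_1(\cdot-u)$. Then
$$H_1-H_2=\int_0^uh_1(\cdot-v)\,dv\le u\Bigl(K\Delta+\frac1{4Lw}\Bigr)\le\sigma S_s\Delta+\frac u{2Lw}.$$
If $G\le H-\sigma\Delta+\zeta/w$, it follows that $S_sG\le H_2+(u/(2L)+2^q\zeta)/w$. So the distribution function $\max\{S_sG,H_2\}$ is within $u/(2L)+2^q\zeta\le\eta$ of $H_2$ in norm. By (2.1) and (2.4),
$$\phi(S_sG)\ge\phi(\max\{S_sG,H_2\})\ge\phi(H_2)-u/2-L_1\zeta=\phi(H_1)+u/2-L_1\zeta.$$
Now use (2.6) and $u/2\ge\lambda\sigma$. For the second implication, use $H_1(\cdot+u)$ and a minimum. ∎

From here on, $\pi_n$ is the empirical distribution of $x_1,\dots,x_n$, and
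$$\bar F_n=F_{\pi_n},\qquad e_n=\phi(G_n)-\alpha.$$
The letter $C$ denotes constants which may change from line to line.

**LEMMA 2.2.** *Fix $0<\epsilon<1/2$ and put $s_N=N^{\epsilon-1}$. For either process, almost surely, for all large $N$ and all $0\le n<N$,*
$$\Bigl\|\sum_{n<k\le N}\bigl(I_{[y_k,\infty)}-F_{x_k}\bigr)\Bigr\|\le C\bigl(\sqrt{(N-n)\log N}+N^\epsilon\bigr).\tag{2.8}$$
*Moreover, almost surely,*
$$\max_{N/2\le n\le N}D(S_{s_N}G_n,\bar F_n)\to0.\tag{2.9}$$

*Proof.* We use the inequality of Freedman (1975) in the following form. If martingale differences are bounded by $B$, the probability that their conditional variances add to at most $V$ while their sum exceeds $\sqrt{2Vz}+2Bz$ in absolute value is at most $2e^{-z}$. We take $z$ to be a large multiple of $\log N$. By the Borel–Cantelli lemma, this handles polynomially many sums for each $N$.

Work in one coordinate. Choose $p>1+q$ in (2.2) so that $\kappa=3/(p-1-q)$ satisfies $\kappa q<\epsilon/2$. Then $p-1\ge2q$. Put $T=N^\kappa$, so that $w(T+2)\le CN^{\epsilon/2}$.

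The probability that $|y_k|>T$ for some $k\le N$ is $O(N^{-2})$. Off this event, the range $|t|>T+1$ contributes $O(N^{-2})$ to (2.8) and $o(1)$ to (2.9).

Divide $[-T-2,T+2]$ into cells of length about $N^{-2}$. By Freedman's inequality, each cell eventually contains $O(\log N)$ of the first $N$ observations. Moving $t$ within a cell therefore changes the weighted sums below by $O(N^{\epsilon/2}\log N)$, and we need only consider endpoints of cells.

The differences $w(t)\{I(y_k\le t)-F_{x_k}(t)\}$ are $O(N^{\epsilon/2})$ and have bounded conditional variances. This gives (2.8).

The centered versions of $w(t)I(t-s_N<y_k\le t)$ have conditional variances $O(s_N)$. Their sums over $k\le n\le N$ are thus $O(N^{\epsilon/2}\log N)=o(Ns_N)$. Hence the densities of $S_{s_N}G_n$ and $S_{s_N}\bar F_n$ differ in norm by $o(1)$ for $n\ge N/2$. Together with (2.8) and $D(S_{s_N}\bar F_n,\bar F_n)\to0$, this gives (2.9). ∎

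We record a consequence. Let $N/2\le n<N$ and $m=N-n$, and suppose $x_k\ge c$ for $n+1<k\le N$. We have
$$G_N-G_n=N^{-1}\sum_{n<k\le N}\bigl(I_{[y_k,\infty)}-G_n\bigr).$$
Apply (2.8) to this block and to $G_n$, and use (2.3). The term $k=n+1$ costs $O(1/N)$. Thus, for large $N$,
$$G_N\le G_n-\frac mN(\bar F_n-F_c)+\frac{C(\sqrt{m\log N}+N^\epsilon)}{Nw}.\tag{2.10}$$

*Proof of Theorem 2.1.* Take $\epsilon<\min\{b,1/2\}$ and fix an outcome for which the conclusions of Lemma 2.2 hold. We show that $M=\limsup x_n\le x^*$. The argument for the lower limit is symmetric. By (1.2),
$$e_n+r_n(x_{n+1}-\bar x_n)\ \ \text{is}\ \le0\ \text{ if }x_{n+1}>0,\ \text{ and is}\ \ge0\ \text{ if }x_{n+1}<1.\tag{2.11}$$

Suppose $M>x^*$, and let $\ell=\liminf e_n$. By (2.4) and (2.8), $\phi(G_n)-\phi(\bar F_n)\to0$, so $\ell$ is finite. By (2.11), $\ell\le0$.

There is a subsequence of indices $N$ along which
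$$x_{N+1}\to M,\qquad e_N\to\ell,\qquad\pi_N\to\pi\ \text{ weakly}.$$
Indeed, if $\ell=0$, then $x_{N+1}\to M$ implies $e_N\to0$. If $\ell<0$, then $e_N\to\ell$ implies $x_{N+1}=1=M$ eventually. In what follows $N$ is large and belongs to this subsequence.

The measure $\pi$ is concentrated on $[0,M]$, and $\phi(F_\pi)=\alpha+\ell<\theta(M)$. So $\pi$ is not the point mass at $M$, its mean is less than $M$, and $\Delta=F_\pi-F_M$ is admissible. Take $\lambda$ from Lemma 2.1.

Choose $c<M$ close to $M$, and then small $\gamma>0$ and $0<\tau\le\min\{\lambda,1/2\}$, so that for $(1-\tau)N\le n\le N$,
$$\bar x_n\le c-\gamma,\qquad\|\bar F_n-F_c-\Delta\|\le\frac{\lambda}{2L_1},\qquad D(S_{s_N}G_n,F_\pi)\le\lambda.$$
This is possible by (2.9), since $\pi_n$ and $\pi_N$ differ by at most $\tau$ in total variation.

Let $n$ be the last index in $[(1-\tau)N,N]$ with $x_{n+1}\le c$. If there is none, let $n=\lceil(1-\tau)N\rceil$. In either case $m=N-n\ge1$. By (2.10) and Lemma 2.1 with $\sigma=m/N$,
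$$N(e_N-e_n)\ge\frac{\lambda m}2-C\bigl(\sqrt{m\log N}+N^\epsilon\bigr)\ge\frac{\lambda m}4-CN^\epsilon.\tag{2.12}$$

If there is no such index for infinitely many $N$, then (2.12) gives $\liminf e_n\le\ell-\lambda\tau/4$, which is false. So eventually $x_{n+1}\le c$, and (2.11) gives
$$e_N-e_n\le\bigl[r_n(c-\bar x_n)-r_N(c-\bar x_N)\bigr]-\bigl[r_N(x_{N+1}-\bar x_N)-r_N(c-\bar x_N)\bigr].$$
By (2.7),
$$0\le r_n(u)-r_N(u)\le(m/n)\,r_N(1)\qquad(0\le u\le1).\tag{2.13}$$
Concavity gives $r_N'\le r_N(1)/\gamma$ on $[\gamma,1]$, and $|\bar x_N-\bar x_n|\le m/N$. The first bracket is therefore $o(m/N)$. The second is at least $(x_{N+1}-c)N^{b-1}$. Hence
$$N(e_N-e_n)\le o(m)-(M-c)N^b/2.$$
This contradicts (2.12), because $\epsilon<b$. ∎

*Proof of Theorem 2.2.* Let $\tilde G_{n,N}$ be the empirical distribution function of $y_k-R_Nx_k$, $k\le n$. Put $e_{n,N}=\phi(\tilde G_{n,N})-\alpha$. By (2.1), $x_{n+1}$ is the truncation of $-e_{n,n}/R_n$, and for $n=N-m$,
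$$|e_{n,N}-e_n|\le R_N,\qquad|e_{n,N}-e_{n,n}|\le R_n-R_N\le(m/n)R_N.\tag{2.14}$$
In particular, $x_{n+1}>0$ implies $e_n\le R_n$, and $e_n<-2R_n$ implies $x_{n+1}=1$. So if $M>x^*$, we can choose the subsequence, $\pi$, $c$, $\tau$ and $n$ as in the preceding proof.

For fixed $N$, the variables $y_k-R_Nx_k$ have conditional distribution functions $F_{x_k}(\cdot+R_Nx_k)$. These obey the tail bounds in (2.2), and their $D$-distance from $F_{x_k}$ tends to zero uniformly in $k$. The proof of Lemma 2.2 applies to these variables, centered at their own conditional distribution functions. It gives (2.9) for $\tilde G_{n,N}$. It also gives (2.10) for $\tilde G_{n,N}$ and $\tilde G_{N,N}$, with an additional error $o(m/N)/w$. Thus
$$N(e_{N,N}-e_{n,N})\ge\lambda m/5-CN^\epsilon.$$

By (2.14), the case in which no index has $x_{n+1}\le c$ is excluded as before. In the remaining case, $e_{n,n}\ge-R_nc$ and $e_{N,N}\le-R_Nx_{N+1}$. Then (2.14) gives
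$$N(e_{N,N}-e_{n,N})\le o(m)-NR_N(x_{N+1}-c),$$
a contradiction. The lower limit is again symmetric. ∎

## 3. Rates and efficiency.

In this section we use the process (1.4), that is,
$$r_n(u)=\frac R{n\delta_n}\operatorname{arsinh}(u/\delta_n).$$
We assume:

(3.1) $\delta_n>0$; for large $n$, $\delta_n$ is nonincreasing and $\sqrt n\,\delta_n$ is nondecreasing; and $\delta_n=o(n^{-b})$ for some $b>0$.

Then (2.7) holds. For the inequality $r_{n+1}\le r_n$, use $\operatorname{arsinh}(av)\le a\operatorname{arsinh}v$ for $a\ge1$ and $v\ge0$.

Write $F^*=F_{x^*}$. Our smoothness condition concerns only the family:

(3.2) there are $K<\infty$ and a $\Delta$, admissible for the point mass at $x^*$, such that for all $x\in[0,1]$
$$\|F_x-F^*+(x-x^*)\Delta\|\le K(x-x^*)^2.$$

The ratio $\Delta/f_{x^*}$ gives the slopes of the quantile curves at $x^*$. They must be positive, but need not be bounded above or away from zero. The normal and lognormal families of Example 2.1 satisfy (3.2) if the normal mean is twice continuously differentiable, with positive derivative at $x^*$.

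**THEOREM 3.1.** *Under (2.1)–(2.5), (3.1) and (3.2), almost surely,*
$$x_n-x^*=O(\delta_n\log n),\qquad\phi(G_n)-\alpha=O\Bigl(\frac{\log n}{n\delta_n}\Bigr).$$

For the main theorem we give each subject a response at every level:

(3.3) $y_k=Y_k(x_k)$, where $Y_1,Y_2,\dots$ are i.i.d., jointly measurable, nondecreasing random curves, and $Y_k(x)$ has distribution function $F_x$.

When $d=1$ this is no restriction, since we may take $Y_k(x)=F_x^{-1}(U_k)$ with $U_k$ uniform. Let $\hat G_{n,x}$ be the empirical distribution function of $Y_1(x),\dots,Y_n(x)$. A statistician who saw the entire curves could use the estimate
$$\hat x_n=\sup\{x:\phi(\hat G_{n,x})\le\alpha\},$$
taken to be $0$ if the set is empty. The process sees one point of each curve.

**THEOREM 3.2.** *Under (2.1)–(2.5) and (3.1)–(3.3), for every $\kappa>0$,*
$$\bar x_n-\hat x_n=O\Bigl(\frac{\log n}{n\delta_n}+n^\kappa\delta_n^2\Bigr)\quad\text{a.s.}$$
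*In particular, $\sqrt n(\bar x_n-\hat x_n)\to0$ a.s. if*
$$\sqrt n\,\delta_n/\log n\to\infty\quad\text{and (3.1) holds with some }b>1/4.\tag{3.4}$$

With $\delta_n=n^{-1/3}$, the difference is $O(n^{-2/3+\kappa})$. The choice $\delta_n=n^{-1/2}\log^2(n+1)$ also satisfies (3.4), and it gives $\sum_{k\le n}(x_k-x^*)^2=O(\log^7n)$ a.s.

Say that $\phi$ is *directionally differentiable* at $F^*$ if there is a continuous $\phi':\mathcal C\to\mathbb R$ such that
$$[\phi(H_j)-\phi(F^*)]/t_j\to\phi'(g)$$
whenever $t_j\downarrow0$ and $(H_j-F^*)/t_j\to g\in\mathcal C$ in norm. This is the Hadamard directional derivative, as in Shapiro (1991).

If $\phi'$ is linear, it has the form $\phi'(g)=\int g\,d\nu$, summed over coordinates. We then put $\psi(y)=\int(I_{[y,\infty)}-F^*)\,d\nu$, which is the influence function.

The empirical process $\mathbb B_n=\sqrt n(\hat G_{n,x^*}-F^*)$ converges in distribution, in the norm $\|\cdot\|$, to a Gaussian element $\mathbb B$ of $\mathcal C$. This is Donsker's theorem for a VC class with a square integrable envelope (van der Vaart and Wellner (1996), Sections 2.5 and 2.6).

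**COROLLARY TO THEOREM 3.2.** *Assume also (3.4), and let $\phi$ be directionally differentiable at $F^*$.*

*(a) $\sqrt n(\bar x_n-x^*)$ converges in distribution to the almost surely unique solution $T$ of $\phi'(\mathbb B-T\Delta)=0$.*

*(b) If $\phi'$ is linear, then $\beta=\theta'(x^*)>0$ and*
$$\sqrt n(\bar x_n-x^*)=-\frac1{\beta\sqrt n}\sum_{k\le n}\psi(Y_k(x^*))+o_P(1).\tag{3.5}$$
*The limit is normal with variance $E\psi(Y_1(x^*))^2/\beta^2$. In the nonparametric model for the law of the curves, $\bar x_n$ is regular. No regular estimator has smaller asymptotic variance, whether it is based on a sequential design or on the entire curves.*

*Example 3.1.* In a dosage problem considered by Hanson and Russo, $\phi=\max\{\phi_1,\phi_2\}$. Here $\phi_1$ is the $0.1$-quantile minus a desired response, $\phi_2$ is the $0.95$-quantile minus a danger level, and $\alpha=0$. Suppose the densities are as required for quantiles in Example 2.1, and that (3.2) holds.

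If only one of the two functionals vanishes at $x^*$, part (b) applies. If both vanish, $\phi$ has a kink at the root. Part (a) then gives the limit $\min\{T_1,T_2\}$, where $T_j=\phi_j'(\mathbb B)/\phi_j'(\Delta)$ are jointly normal. The procedure is the same in both cases.

*Proof of Theorem 3.1.* By Theorem 2.1, truncation eventually ceases. Hence $|e_n|\le r_n(1)=O(\log n/(n\delta_n))$, which is the second assertion.

Put
$$z_n=x_n-x^*,\quad\bar z_n=\bar x_n-x^*,\quad\rho_n=\frac1n\sum_{k\le n}z_k^2,\quad a_n=\delta_n\log n,\quad B_n=\rho_n+a_n.$$
Then $B_n\to0$. Take $\epsilon<b$ in Lemma 2.2; note that (3.1) forces $b<1/2$. By (3.1), the quantities $r_n(1)$, $\sqrt{\log n/n}$ and $n^{\epsilon-1}$ are all $O(a_n)$. Take $\lambda$ from Lemma 2.1 for the point mass at $x^*$ and the $\Delta$ of (3.2).

*The average level.* By (3.2),
$$\|\bar F_n-F^*+\bar z_n\Delta\|\le K\rho_n.\tag{3.6}$$
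So $\|G_n-F^*+\bar z_n\Delta\|=O(B_n)$ by (2.8). Lemma 2.1, with $H=F^*$ and $\sigma=|\bar z_n|$, gives $\lambda|\bar z_n|\le|e_n|+O(B_n)$.

For $N/2\le n\le N$ we have $\rho_n\le2\rho_N$ and $a_n\le2a_N$. Hence, for large $N$,
$$|\bar z_n|+|e_n|\le C_1B_N\qquad(N/2\le n\le N).\tag{3.7}$$

*The current level.* Put $v=AB_N$, where $A\ge2C_1$ is a large constant. The constants $C_1,C_2,C_3$ do not depend on $A$. We claim that $|z_{N+1}|\le5v$ for all large $N$. By symmetry, it is enough to rule out $z_{N+1}>5v$.

Suppose $z_{N+1}>5v$, and put $c=x^*+v$. Let $n$ be the last index in $[N/2,N]$ with $x_{n+1}\le c$, or $\lceil N/2\rceil$ if there is none. Put $m=N-n$. By (3.2), (3.6) and (3.7),
$$\bar F_n-F_c\ge(v/2)\Delta-K(2\rho_N+v^2)/w.$$
Apply (2.10), and then Lemma 2.1 with $H=G_n$, $s=s_N$ and $\sigma=mv/(2N)$. If $A$ is large, then for large $N$,
$$N(e_N-e_n)\ge\lambda mv/4-C_2\bigl(\sqrt{m\log N}+N^\epsilon\bigr).\tag{3.8}$$

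If there is no index with $x_{n+1}\le c$, then $m\ge N/3$. So (3.8) gives $e_N-e_n\ge(\lambda A/12-C)B_N$, contrary to (3.7) for large $A$.

Otherwise, (2.11) and (3.7) give $e_n\ge-r_n(2v)$ and $e_N\le-r_N(4v)$. Since $v/\delta_N\to\infty$,
$$N[r_N(4v)-r_N(2v)]\sim R\log2/\delta_N.$$
With (2.13), this yields
$$N(e_N-e_n)\le C_3mB_N-R/(2\delta_N).$$
Compare this with (3.8), using $N^\epsilon\delta_N\to0$. For large $A$ and $N$ we get
$$\frac{\lambda mv}8+\frac R{4\delta_N}\le C_2\sqrt{m\log N}.$$
Since $v\ge A\delta_N\log N$, the left side is at least $\sqrt{\lambda RA\,m\log N/8}$. This is a contradiction for large $A$, and the claim is proved.

*Conclusion.* Since $z_n\to0$, the claim gives $z_{N+1}^2\le(\rho_N+a_N)/8$ for all $N\ge N_0$, where $N_0$ is large. Choose $C_4\ge1$ with $\rho_{N_0}\le C_4a_{N_0}$. If $\rho_N\le C_4a_N$, then
$$(N+1)\rho_{N+1}\le C_4(N+\tfrac14)a_N\le C_4\sqrt{N(N+1)}\,a_N\le C_4(N+1)a_{N+1}.$$
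By induction $\rho_N=O(a_N)$. The claim now gives $z_{N+1}=O(a_N)$. ∎

*Proof of Theorem 3.2.* Choose $\epsilon$ with $4\epsilon<\min\{b,\kappa\}$, and put
$$\xi_n=\frac{\log n}{n\delta_n}+n^{4\epsilon}\delta_n^2=O(a_n).$$
Let $\mathcal X_n$ be the set of points $x=x^*+j/n$, with $j$ an integer, such that $|x-x^*|\le n^\epsilon\delta_n$.

The sequence $\sqrt k\,a_k$ is eventually nondecreasing. Theorem 3.1 therefore gives
$$\sum_{k\le n}|z_k|=O(na_n),\qquad\rho_n=O(\delta_n^2\log^3n).$$

For $x\in\mathcal X_n$ put
$$Z_{n,x}=(\hat G_{n,x}-F_x)-(G_n-\bar F_n).$$
Then $nZ_{n,x}(t)$ is the sum of the conditionally centered variables $I(Y_k(x)\le t)-I(Y_k(x_k)\le t)$. Because the curves are monotone, the conditional second moment of the $k$th variable is $|F_x(t)-F_{x_k}(t)|$. By (3.2), these moments eventually add to at most $Cn^{1+\epsilon}\delta_n$.

Apply Freedman's inequality, with the truncation and cells of Lemma 2.2, to all $x\in\mathcal X_n$. The truncation applies to all $Y_k(x)$ at once, since $Y_k(0)\le Y_k(x)\le Y_k(1)$. The bound on cell counts holds for each sample $Y_1(x),\dots,Y_n(x)$ with $x\in\mathcal X_n$. Allowing $O(n^{\epsilon/2})$ for the weight, we obtain, almost surely,
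$$\max_{x\in\mathcal X_n}\|Z_{n,x}\|=O\bigl(n^{2\epsilon}\sqrt{\delta_n/n}\bigr)=O(\xi_n).$$
The last step holds because $n^{2\epsilon}\sqrt{\delta_n/n}$ is the geometric mean of $n^{4\epsilon}\delta_n^2$ and $1/(n\delta_n)$.

Now $\hat G_{n,x}-G_n=F_x-\bar F_n+Z_{n,x}$. So (3.2) and (3.6) give
$$\max_{x\in\mathcal X_n}\|\hat G_{n,x}-G_n+(x-\bar x_n)\Delta\|=O(\xi_n).\tag{3.9}$$
Apply Lemma 2.1 with $H=G_n$, $s=s_n$ and $\sigma=|x-\bar x_n|$. Both $e_n$ and $s_n$ are $O(\xi_n)$. Thus, for large $n$ and all $x\in\mathcal X_n$,
$$(x-\bar x_n)\bigl[\phi(\hat G_{n,x})-\alpha\bigr]\ge|x-\bar x_n|\bigl(\lambda|x-\bar x_n|-C\xi_n\bigr).\tag{3.10}$$

Since $\bar z_n$ and $\xi_n$ are $O(a_n)$, the set $\mathcal X_n$ contains points $x^-<\bar x_n<x^+$ whose distances from $\bar x_n$ lie between $2C\xi_n/\lambda$ and $2C\xi_n/\lambda+1/n$. By (3.10),
$$\phi(\hat G_{n,x^-})<\alpha<\phi(\hat G_{n,x^+}).$$
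The function $x\mapsto\phi(\hat G_{n,x})$ is nondecreasing, so $x^-\le\hat x_n\le x^+$. ∎

*Proof of Corollary to Theorem 3.2.* By (3.4), we may choose $\epsilon$ so that $\xi_n=o(n^{-1/2})$. Put $T_n=\sqrt n\,\bar z_n$. By (2.4), $\phi(\hat G_{n,x^*})-\alpha=O_P(n^{-1/2})$. So (3.10) at $x=x^*$ shows that $T_n$ is tight. Consider any subsequence along which $(\mathbb B_n,T_n)$ converges in distribution, say to $(\mathbb B,T)$.

Fix a real $u$, and let $x\in\mathcal X_n$ be nearest to $x^*+u/\sqrt n$. Using (3.9) at $x$ and at $x^*$ gives
$$\sqrt n(\hat G_{n,x}-F^*)=\mathbb B_n-u\Delta+o(1).$$
By the extended continuous mapping theorem (van der Vaart and Wellner (1996), Theorem 1.11.1), we may pass to the limit in (3.10). We obtain
$$(u-T)\,\phi'(\mathbb B-u\Delta)\ge\lambda(u-T)^2\quad\text{a.s.}$$
By continuity this holds for all $u$ simultaneously. Hence $T$ is the unique zero of $u\mapsto\phi'(\mathbb B-u\Delta)$, which proves (a).

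If $\phi'$ is linear, (3.2) gives $\theta'(x^*)=-\phi'(\Delta)$, and this is positive by Lemma 2.1. Thus $T=-\int\mathbb B\,d\nu/\beta$. The joint convergence gives $T_n+\int\mathbb B_n\,d\nu/\beta\to0$ in probability, which is (3.5).

For the efficiency statement, let $g$ be a bounded function of the curve with mean zero. Give the law of the curve the density $1+\tau g$. Then $F_x$ becomes $F_x+\tau\Gamma_x$, where
$$\Gamma_x(t)=E[g\,I(Y_1(x)\le t)].$$
We have $\Gamma_x\in\mathcal C$ and $\|\Gamma_x-\Gamma_{x^*}\|\le\sup|g|\,\|F_x-F^*\|$. At level $x^*+\tau u$, the functional therefore equals
$$\alpha+\tau\{\beta u+E[g\,\psi(Y_1(x^*))]\}+o(\tau).$$
So the root moves by $-\tau E[g\,\psi(Y_1(x^*))]/\beta+o(\tau)$, and the efficient influence function is $-\psi(Y_1(x^*))/\beta$.

An estimator which is asymptotically linear with the efficient influence function is regular, and is best among regular estimators (van der Vaart (1998), Theorem 25.20 and Lemma 25.23). An estimator from any sequential design is a function of the curves and of independent randomization, so the bound applies to it. ∎

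## 4. Arbitrary responses.

We now drop the probability model and take $q=0$. Let $Y_1,Y_2,\dots$ be any nondecreasing curves with values in a fixed bounded cube, and let $y_k=Y_k(x_k)$. The curves may be chosen with knowledge of the process. We assume:

(4.1) $\phi$ satisfies (2.1), and $|\phi(G)-\phi(H)|\le L\|G-H\|$ for all distributions on the cube; and

(4.2) there are distributions $K_0,K_1$ on the cube with $\phi(K_0)<\alpha<\phi(K_1)$, and numbers $\epsilon_n\downarrow0$, such that $\|\hat G_{n,j}-K_j\|\le\epsilon_n$ for $j=0,1$.

Condition (4.1) holds for the functionals of Example 2.1 that do not involve individual quantiles. Condition (4.2) restricts the curves only at the two end levels. Put
$$\gamma=\min\{\alpha-\phi(K_0),\ \phi(K_1)-\alpha\}/(2L).$$

**THEOREM 4.1.** *Under (2.7), (4.1) and (4.2), the pooled process satisfies*
$$\phi(G_N)-\alpha=O\bigl(r_N(1)+\epsilon_{\lceil\gamma N\rceil}\bigr).$$

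If the end levels give fixed responses, then $\epsilon_n=0$. The process (1.4) with $\delta_n=n^{-1/3}$ then has error $O(N^{-2/3}\log N)$ for every sequence of curves, and lines give $O(N^{-a})$ for any prescribed $a<1$. Under a similar convention on extreme levels, Chen, Shen, Deng and Lei (2026) obtained the rate $N^{-1/2}$ for expected shortfall, using its variational formula.

Fixed end responses are incompatible with (2.2). If instead the end responses are i.i.d., we may almost surely take $\epsilon_n=O(\sqrt{\log n/n})$. This case includes the model of Section 3 when the responses are bounded.

*Proof of Theorem 4.1.* We prove the upper bound; the lower bound is symmetric. Suppose $e_N>r_N(1)$. Let $n$ be the smallest index such that $e_k>r_k(1)$ for $n\le k\le N$. Then $x_k=0$ for $n<k\le N$, so
$$G_N-\hat G_{N,0}=\frac nN\,(G_n-\hat G_{n,0}).\tag{4.3}$$
It follows that $\alpha<\phi(G_N)\le\phi(K_0)+L(\epsilon_N+n/N)$. Hence $n\ge\gamma N$ for large $N$, and the minimality of $n$ gives $e_n\le r_{n-1}(1)+L/n$.

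Since $G_n\le\hat G_{n,0}$, (4.3) also gives
$$G_N\ge G_n+\hat G_{N,0}-\hat G_{n,0}\ge G_n-2\epsilon_n.$$
Therefore
$$\phi(G_N)\le\phi(\min\{G_N,G_n\})\le\phi(G_n)+2L\epsilon_n.$$
Finally, $r_{n-1}(1)+L/n=O(r_N(1))$ by (2.7). ∎

## 5. Remarks.

The two exponents in Theorem 3.1 cannot both be improved, even for the mean. Let $y_k=x_k+W_k$, with independent standard normal $W_k$ and $\alpha=1/2$. Suppose some design had, with positive probability,
$$x_n-x^*=O(n^{-a})\quad\text{and}\quad ne_n=O(n^{a'}),\qquad0\le a'<a\le1/2.$$
For $m=\lceil n^{a+a'}\rceil$, we would then have $\sum_{n<k\le n+m}W_k=O(n^{a'})=o(\sqrt m)$ on that event. This is impossible, because the sum divided by $\sqrt m$ is standard normal for every $n$.

The corresponding tradeoff for coverage probabilities was found by Gui, Barber and Ma (2026) and by Liang, Ren and Chen (2026). Nonlinear feedback of an accumulated error, which plays the role of the hyperbolic sine in (1.4), appears in the latter paper and in Angelopoulos, Candès and Tibshirani (2023).

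When (3.5) holds with positive variance, a confidence interval can be computed from the levels alone. Divide $x_1,\dots,x_n$ into a fixed number, at least two, of equal consecutive blocks. By (3.5), the block means are asymptotically independent and normal, centered at $x^*$, with a common variance. Student's interval applied to them is therefore asymptotically exact. This is the method of batch means; see Glynn and Iglehart (1990).

Our assumptions do not contain those of Hanson and Russo. We remove their slope and semi-convexity conditions, but we assume a bounded interval, densities, strict ordering and (2.4), and we let the slope vary. We prove nothing about (1.5) with a fixed slope, and we obtain rates only for (1.4). It would be useful to extend Theorem 3.2 to responses with atoms. It would also be of interest to reduce $\sum(x_k-x^*)^2$ to the order $\log n$ which Lai and Robbins (1979) attain for the mean.
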